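# When a kernel estimator beats the fitted normal density: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correctly specified parametric model need not give the better density estimate. Byholt and Hjort found that, for normal data, kernel estimators have smaller mean integrated squared error than the fitted normal density up to sample size 14, 9, 15 or 10, depending on the kernel and on whether the bandwidth is estimated. Their argument ends in numerical integration in one and two dimensions. We prove all four statements from explicit inequalities that can be checked on a calculator. The main step is a change of variables which handles the estimated bandwidth for both kernels at once and removes the double integral. We also show that the parametric estimator wins at every larger sample size.

**Key words:** *exact mean integrated squared error; kernel density estimator; normal reference bandwidth; small samples*

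## 1. Introduction and summary

Large-sample theory says that a parametric density estimator, when its model holds, has error of order $1/n$, while an ordinary kernel estimator has error of order $n^{-4/5}$. These rates leave open which one is better for a dozen observations.

Let $X_1,\ldots,X_n$ be independent with the $\mathrm N(\mu,\sigma^2)$ density $f$. Let $\hat\mu$ and $\hat\sigma^2$ be the sample mean and the unbiased sample variance. The competitors are

$$\hat f(x)=\hat\sigma^{-1}\phi\{(x-\hat\mu)/\hat\sigma\}\quad\text{and}\quad \tilde f(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i),$$

with $K_h(u)=h^{-1}K(u/h)$, and the criterion is mean integrated squared error (MISE). The kernel $K$ is either the standard normal density $\phi$ or the Epanechnikov kernel $\frac34(1-u^2)_+$; rescaling a kernel only changes the unit of $h$. Let $h_n$ minimise the MISE of $\tilde f$ when $\sigma=1$. The *best bandwidth* is then $h_n\sigma$, and the *estimated bandwidth* is $h_n\hat\sigma$.

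**Theorem.** *For every $\mu$ and $\sigma$, the MISE of $\tilde f$ is smaller than that of $\hat f$ when $3\le n\le n_0$, and larger when $n>n_0$, where $n_0$ is as follows.*

| | best bandwidth | estimated bandwidth |
|---|:-:|:-:|
| normal kernel | 14 | 9 |
| Epanechnikov kernel | 15 | 10 |

For $n=2$ the MISE is infinite both for $\hat f$ and for $\tilde f$ with estimated bandwidth, so any fixed bandwidth wins.

The four thresholds are due to Byholt and Hjort (1996, posted 2026), and we know of no other derivation. Exact MISE formulae for a fixed bandwidth go back to Fryer (1976); see also Marron and Wand (1992), Hjort (1999) and Hansen (2005). Byholt and Hjort compute the convolution of the Epanechnikov kernel and a number of incomplete normal moments. For the estimated bandwidth they use Basu's lemma and two ancillary densities to reach a double integral, which they evaluate numerically. We start from the same expansions of the squared error, rederived below, but need neither the explicit convolution nor the double integral. None of their numerical values is used.

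Section 2 treats the parametric estimator, Section 3 the fixed bandwidth and Section 4 the estimated one. Section 5 completes the proof that the kernel estimator wins for $n\le n_0$. Section 6 adds the reversal for all $n>n_0$, previously tabulated for selected $n$. Some comments follow in Section 7.

By equivariance we take $\mu=0$ and $\sigma=1$. The word *risk* will mean $2\sqrt\pi\,n$ times the MISE. We write

$$\nu=n-1,\qquad Z=\hat\sigma,\qquad e_n=\mathrm E Z^{-1}=(\nu/2)^{1/2}\,\Gamma(\tfrac12(\nu-1))/\Gamma(\tfrac12\nu).$$

## 2. Risk of the parametric estimator

*2.1. A closed-form enclosure.* Put $b=1+1/n$ and $B=1+b$. We have $\int\hat f^2=(2\sqrt\pi Z)^{-1}$, and convolution of normals gives $\mathrm E(\int\hat ff\mid Z)=\{2\pi(b+Z^2)\}^{-1/2}$. Since $\nu Z^2$ is $\chi^2_\nu$, the risk is $P_n=n(1+e_n-2J_n)$, where

$$J_n=\mathrm E\Bigl(\frac2{b+Z^2}\Bigr)^{1/2}=\frac1{\sqrt\pi}\int e^{-bs^2/2}(1+s^2/\nu)^{-\nu/2}\,ds.\tag{2.1}$$

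With $y=s^2/\nu$ the integrand is $e^{-\nu\tau/2}$, where $\tau=by+\log(1+y)$. Taking $\tau$ as the variable and integrating by parts gives

$$J_n=\mathrm E\{2y(T)/T\}^{1/2},\qquad T\sim\chi^2_3/\nu.$$

In terms of $k=b(1+y)>1$, the inverse function $y(\tau)$ satisfies

$$y'=\frac{k}{b(1+k)},\qquad y''=\frac k{b(1+k)^3},\qquad y'''=-\frac{k(2k-1)}{b(1+k)^5}\in\Bigl[-\frac1{30b},0\Bigr].$$

For the last bound, put $k=1+j$; then $(1+k)^5-30k(2k-1)\ge2-10j+20j^2>0$.

Convexity, Taylor's theorem and $B\le2b$ now give $By/\tau=1+\varepsilon$, with $\varepsilon\ge0$ and

$$\frac\tau{2B^2}-\frac{\tau^2}{90}\le\varepsilon\le\frac\tau{2B^2}.$$

Use $1+\varepsilon/2-\varepsilon^2/8\le(1+\varepsilon)^{1/2}\le1+\varepsilon/2$, with $\mathrm ET=3/\nu$ and $\mathrm ET^2=15/\nu^2$. The result is

$$J_n=\Bigl(\frac2B\Bigr)^{1/2}\Bigl(1+\frac3{4B^2\nu}-\frac{\delta_n}{\nu^2}\Bigr),\qquad 0\le\delta_n\le\frac{15}{180}+\frac{15}{512}<0.113.\tag{2.2}$$

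*2.2. Extra precision at two sample sizes.* Suppose $\psi$ is the characteristic function of a density $d$, both smooth and rapidly decreasing. Poisson's summation formula gives

$$\int\psi(s)\,ds=2\pi d(0)\le2\pi\sum_{j\in\mathbb Z}d(8\pi j/3)=\tfrac34\sum_{k\in\mathbb Z}\psi(3k/4).\tag{2.3}$$

The integrand in (2.1) is such a $\psi$, belonging to a scale mixture of normals. Its values at $3k/4$ are:

| $n$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ | sum over $k\ge6$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| 9 | 0.5574945 | 0.1063155 | 0.0084489 | 0.0003304 | 0.0000070 | $<10^{-7}$ |
| 10 | 0.5586759 | 0.1062834 | 0.0082903 | 0.0003130 | 0.0000063 | $<10^{-7}$ |

Hence $J_9<0.992351$ and $J_{10}<0.993174$, so that

$$P_9>1.1077,\qquad P_{10}>1.07893.\tag{2.4}$$

## 3. Risk of the kernel estimator with a fixed bandwidth

*3.1. The formula.* Let $U,U'$ be independent with density $K$, and let $S=U+U'$ have density $L$. Put $r=2\sqrt\pi\int K^2$, which is $1$ for the normal kernel and $6\sqrt\pi/5$ for the Epanechnikov kernel. Let $X_0$ be a further independent observation. For any bandwidth that is symmetric in the data, expanding the square shows that the risk is

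$$n+r\,\mathrm Eh^{-1}+2\sqrt\pi\,\{\nu\,\mathrm EL_h(X_1-X_2)-2n\,\mathrm EK_h(X_1-X_0)\}.\tag{3.1}$$

Both differences are $\mathrm N(0,2)$. For fixed $h=\sqrt t$ the risk is therefore

$$M_n(t)=n+rt^{-1/2}+\nu G(t)-2nF(t),\qquad F(t)=\mathrm Ee^{-tU^2/4},\quad G(t)=\mathrm Ee^{-tS^2/4}.\tag{3.2}$$

This is increasing in $n$, because its slope $1+G-2F$ is $2\sqrt\pi$ times the integrated squared bias.

For the normal kernel, $F=(1+t/2)^{-1/2}$ and $G=(1+t)^{-1/2}$.

An Epanechnikov variable is a coordinate of a uniform unit vector in $\mathbb R^5$. The sum of two independent such vectors is spherically symmetric, and its squared length $\Lambda$ is distributed as $2(1+U)$, that is, as $4\,\mathrm{Beta}(2,2)$. Thus $S$ is distributed as $\Lambda^{1/2}U$ with independent factors, and

$$\mathrm EU^{2k}=\frac3{(2k+1)(2k+3)},\qquad \mathrm ES^{2k}=\frac{6\cdot4^k}{(k+2)(k+3)}\,\mathrm EU^{2k}.\tag{3.3}$$

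Inserting these moments in the exponential series encloses $F$, $G$ and their derivatives between successive partial sums.

For both kernels $L$ is a scale mixture of $K$. Hence $L(u)$, like $K(u)$, is a decreasing convex function of $u^2$.

*3.2. Locating the best bandwidth.* With $t=h^2$, put

$$D=h^2\frac{d}{dh}M_n(h^2)=2t^{3/2}\{\nu G'(t)-2nF'(t)\}-r.\tag{3.4}$$

Equivalently, $D=\frac12\int w^2(2nK-\nu L)(w/h)\,e^{-w^2/4}\,dw-r$. This runs from $-r$ at $h=0$ to $2\sqrt\pi\,n\{2K(0)-L(0)\}>0$ at infinity. Since $L'\le0$ on $(0,\infty)$,

$$\frac{dD}{dh}\ge nh^2\int_0^\infty u^3\{L'(u)-2K'(u)\}\,e^{-h^2u^2/4}\,du.$$

Without the exponential factor this integral vanishes, because $\mathrm ES^2=2\mathrm EU^2$.

Moreover, $L'-2K'$ changes sign once, from plus to minus. For the normal kernel this is immediate. For the Epanechnikov kernel, $-2K'$ equals $3u$ on $(0,1)$ and zero beyond, while $|L'(u)|\le u\int K'^2=3u/2$.

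The decreasing exponential factor therefore makes the integral positive, and $D$ is increasing. So $t_n=h_n^2$ is the only zero of (3.4), and two evaluations of opposite sign enclose it.

## 4. Risk of the kernel estimator with an estimated bandwidth

*4.1. One change of variables.* Rotate coordinates so that $\nu Z^2=Y_1^2+\cdots+Y_\nu^2$, with $Y_0,\ldots,Y_\nu$ independent standard normal. Each difference in (3.1) can be written as

$$V=(1-\lambda)^{1/2}Y_1+(1+\lambda)^{1/2}Y_0.$$

Here $\lambda=-1$ for $X_1-X_2$, and $\lambda=1/n$ for $X_1-X_0=(X_1-\hat\mu)+(\hat\mu-X_0)$. Put $p=(n-4)/2$.

**Lemma.** *For every even measurable $g\ge0$,*

$$2\sqrt\pi\,\mathrm E\Bigl\{\frac1Zg\Bigl(\frac VZ\Bigr)\Bigr\}=\sqrt{2\nu}\int_{-1}^1g(w)(1-u^2)^p\,du,\qquad w^2=\nu u^2\,\frac{2-(1-\lambda)u^2}{1-u^2}.\tag{4.1}$$

*Proof.* Both sides define finite measures in the square of the argument of $g$. By uniqueness of Laplace transforms it suffices to take $g(w)=e^{-w^2/(2t)}$. Then

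$$Z^{-1}g(V/Z)=\{t/(2\pi)\}^{1/2}\int e^{isV-ts^2Z^2/2}\,ds.$$

So the left side is $\sqrt{2t}\int\psi(s)\,ds$, where, with $q=ts^2/\nu$,

$$\psi(s)=\mathrm Ee^{isV-ts^2Z^2/2}=(1+q)^{-\nu/2}\exp\Bigl\{-\frac{s^2}2\Bigl(1+\lambda+\frac{1-\lambda}{1+q}\Bigr)\Bigr\}.\tag{4.2}$$

The substitution $s=(\nu/t)^{1/2}u(1-u^2)^{-1/2}$ gives the right side. ∎

With $h=\sqrt t\,Z$, the risk (3.1) now has the same shape as (3.2):

$$M_n^*(t)=n+e_nrt^{-1/2}+\nu G_n(t)-2nF_n(t).\tag{4.3}$$

Here $G_n$ is (4.1) with $g=L_{\sqrt t}$ and $\lambda=-1$, and $F_n$ is (4.1) with $g=K_{\sqrt t}$ and $\lambda=1/n$.

*4.2. The term $G_n$.* For $\lambda=-1$ we have $w^2=2\nu u^2$, so

$$G_n(t)=\mathrm E\{1-tS^2/(2\nu)\}_+^p,$$

which decreases in $t$ when $n\ge4$. Its Taylor polynomials are

$$Q_{n,j}(t)=\sum_{k=0}^j\binom pk\Bigl(-\frac t{2\nu}\Bigr)^k\mathrm ES^{2k}.$$

The sign of the Taylor remainder of $(1-z)_+^p$ gives $G_n\le Q_{n,2}$ for $n\ge8$, and $G_n\ge Q_{n,3}$ for $n\ge10$.

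Smaller samples reduce to $n=8$. The ratio $R_\nu=Y_1^2/(Y_1^2+\cdots+Y_\nu^2)$ is independent of $Z$. Thus $G_n/e_n=2\sqrt\pi\,\mathrm EL_{\sqrt t}(\sqrt{2\nu R_\nu})$, the mean of a convex function of $\nu R_\nu$. For $\nu\le7$ the ratio $R_7/R_\nu$ is independent of $R_\nu$ and has mean $\nu/7$, so $\mathrm E(7R_7\mid R_\nu)=\nu R_\nu$. Jensen's inequality gives $G_n/e_n\le G_8/e_8$.

*4.3. The term $F_n$.* Put $1-u^2=e^{-\theta}$, $z=w^2/(2\nu)$ and $\alpha=\nu-\frac32$. For $u>0$ and either value of $\lambda$,

$$z=\sinh\theta+\lambda(\cosh\theta-1),\qquad 2(1-u^2)^p\,du=e^{-\alpha\theta/2}(2\sinh\tfrac12\theta)^{-1/2}\,d\theta.\tag{4.4}$$

Take $\lambda=1/n$ and let $C(\theta)=dz/d\theta=\cosh\theta+n^{-1}\sinh\theta$. Then $z=2\sinh(\frac12\theta)\,C(\frac12\theta)$, and changing to the variable $w$ gives

$$F_n(t)=\mathrm E\gamma(\sqrt t\,U),\qquad \gamma(w)=e^{-\alpha\theta/2}\,C(\tfrac12\theta)^{1/2}/C(\theta).\tag{4.5}$$

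We have $(\log C)'=\tanh(\theta+\theta_0)$, where $\tanh\theta_0=1/n$. Hence $\gamma$ decreases in $|w|$, and $F_n$ decreases in $t$. It also follows that $\theta/n\le\log C\le\theta/n+\theta^2/2$.

Put $m=1-3/(2n)$. Since $\theta\le z$, we get $\gamma\ge e^{-m\nu z/2}(1-z^2/2)$, and therefore

$$F_n(t)\ge F(mt)-2t^2F''(mt)/\nu^2.\tag{4.6}$$

## 5. Where the kernel estimator wins

*5.1. Best bandwidth.* Putting $\delta_n=0$ in (2.2) shows that $P_3,\ldots,P_{15}$ exceed, respectively,

$$2.379,\ 1.612,\ 1.362,\ 1.238,\ 1.165,\ 1.116,\ 1.081,\ 1.055,\ 1.035,\ 1.019,\ 1.006,\ 0.995,\ 0.985.$$

Since $M_n(t)$ increases with $n$, it suffices to find one value below $0.985$ for each kernel at $n=n_0$. For the normal kernel,

$$M_{14}(\tfrac12)=14+\sqrt2+13\sqrt{2/3}-28\sqrt{4/5}<0.9848.$$

For the Epanechnikov kernel, (3.3) gives $F(2.1)>0.905753$ and $G(2.1)<0.834872$, so $M_{15}(2.1)<0.9834$.

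*5.2. Estimated bandwidth, $n\le9$.* Suppose $t_-\le t_n\le t_+$, and let $N=\max(n,8)$. By Sections 4.2 and 4.3,

$$M_n^*(t_n)\le n+\frac{e_nr}{\sqrt{t_-}}+\nu\frac{e_n}{e_N}Q_{N,2}(t_-)-2n\Bigl\{F(mt_+)-\frac{2t_+^2}{\nu^2}F''(mt_+)\Bigr\}.\tag{5.1}$$

Table 1 shows that this is below $P_n$ in every case. In the tightest one, the normal kernel with $n=9$, the right side is $9+1.4232+6.7434-16.0616$ to four decimals.

**Table 1.** *Intervals $[t_-,t_+]$ across which (3.4) changes sign, and the bound (5.1). The bounds on $P_n$ come from (2.2), and from (2.4) for $n=9$.*

| $n$ | $P_n>$ | normal: $[t_-,t_+]$ | $M_n^*<$ | Epanechnikov: $[t_-,t_+]$ | $M_n^*<$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 3 | 2.379 | 1.06, 1.07 | 2.161 | 4.49, 4.50 | 2.095 |
| 4 | 1.612 | 0.91, 0.92 | 1.461 | 3.90, 3.91 | 1.436 |
| 5 | 1.362 | 0.81, 0.82 | 1.263 | 3.51, 3.52 | 1.244 |
| 6 | 1.238 | 0.74, 0.75 | 1.179 | 3.22, 3.23 | 1.158 |
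| 7 | 1.165 | 0.68, 0.69 | 1.134 | 3.00, 3.01 | 1.108 |
| 8 | 1.116 | 0.64, 0.65 | 1.101 | 2.82, 2.83 | 1.071 |
| 9 | 1.107 | 0.6059, 0.6060 | 1.106 | 2.67, 2.68 | 1.088 |

*5.3. The Epanechnikov kernel at $n=10$.* The two risks differ here by only about 0.03 percent, but the integrands are polynomials. The function (3.4) is about $-0.00014$ at $t_-=2.5510$ and $0.00015$ at $t_+=2.5512$.

Since $p=3$ and $tS^2<18$,

$$G_{10}(t)=1-\frac t{15}+\frac{2t^2}{525}-\frac{8t^3}{76545},$$

so $G_{10}(t_-)<0.852990$. Restricting (4.1) to $|u|\le0.362$ and using $K(v)\ge\frac34(1-v^2)$ gives

$$F_{10}(t)\ge\frac32\Bigl(\frac{18}t\Bigr)^{1/2}\Bigl\{\int_0^{0.362}(1-u^2)^3\,du-\frac{18}t\int_0^{0.362}u^2(1-0.45u^2)(1-u^2)^2\,du\Bigr\}.$$

The integrals are $0.31817557$ and $0.01298236$ to eight decimals, so $F_{10}(t_+)>0.902763$. Also $e_{10}r/\sqrt{t_-}<1.457184$. By (4.3) and (2.4),

$$M^*_{10}(t_{10})<1.07884<1.07893<P_{10}.$$

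This proves that the kernel estimator wins throughout all four ranges.

## 6. Where the parametric estimator wins

*6.1. Comparison with a fixed bandwidth.* Let $\beta=\alpha/\nu$ and $W\sim\mathrm N(0,2/\beta)$, and take $\theta=W^2/(2\nu)$, which is $\chi^2_1/\alpha$. By (4.4) the lemma reads

$$\mathrm E\{Z^{-1}g(V/Z)\}=\beta^{-1/2}\,\mathrm E\{\omega\,g(w)\},\qquad\omega=(\tfrac12\theta/\sinh\tfrac12\theta)^{1/2}.$$

The weight $\omega$ decreases in $\theta$. It lies between $1-\theta^2/48$ and $1$, since $1\le x^{-1}\sinh x\le e^{x^2/6}$. Taking $g=1$ shows that $\bar\omega=\mathrm E\omega$ satisfies

$$1-\frac1{16\alpha^2}\le\bar\omega=e_n\beta^{1/2}\le1.\tag{6.1}$$

By (4.4), $|w|\ge|W|$ when $\lambda=1/n$, and $|w|\le|W|$ when $\lambda=-1$. Two decreasing functions of $|W|$ have nonnegative covariance, so

$$F_n(t)\le F(\beta t),\qquad G_n(t)\ge\bar\omega\,G(\beta t).\tag{6.2}$$

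Inserting these in (4.3) and using $F\le1$ gives

$$M_n^*(t)\ge\bar\omega M_n(\beta t)-(1-\bar\omega)n.\tag{6.3}$$

*6.2. Estimated bandwidth, $n\le16$.* For $n\ge10$ and $t_-\le t_n\le t_+$,

$$M_n^*(t_n)\ge n+e_nr/\sqrt{t_+}+\nu Q_{n,3}(t_+)-2nF_n(t_-).\tag{6.4}$$

For $n\ge11$ we bound $F_n$ by (6.2).

For the normal kernel at $n=10$ we use $F_n=\pi^{-1/2}\int\psi$, where $\psi$ in (4.2) is the characteristic function of $V+\sqrt t\,ZU$. At $t=0.575$ the terms $k=1,\ldots,4$ of (2.3) are $0.490368$, $0.065405$, $0.003130$ and $0.000070$, and later terms add less than $10^{-6}$. So $F_{10}(0.575)<0.8962$.

**Table 2.** *The lower bound (6.4), with intervals found as in Table 1, against the upper bound on $P_n$ from (2.2).*

| $n$ | $P_n<$ | normal: $[t_-,t_+]$ | $M_n^*>$ | Epanechnikov: $[t_-,t_+]$ | $M_n^*>$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 10 | 1.083 | 0.575, 0.576 | 1.086 | | |
| 11 | 1.0598 | 0.549, 0.550 | 1.068 | 2.443, 2.444 | 1.0606 |
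| 12 | 1.042 | 0.526, 0.527 | 1.089 | 2.34, 2.35 | 1.074 |
| 13 | 1.027 | 0.506, 0.507 | 1.109 | 2.26, 2.27 | 1.093 |
| 14 | 1.014 | 0.488, 0.489 | 1.129 | 2.19, 2.20 | 1.112 |
| 15 | 1.003 | 0.472, 0.473 | 1.148 | 2.12, 2.13 | 1.131 |
| 16 | 0.994 | 0.458, 0.459 | 1.166 | 2.065, 2.066 | 1.160 |

*6.3. The remaining cases.* By (3.2), $M_n(t_n)\ge n+r/\sqrt{t_+}+\nu G(t_+)-2nF(t_-)$. With the intervals of Table 2 this exceeds $1.004$ at $n=15$ for the normal kernel, and at $n=16$ for the Epanechnikov kernel. Hence $M_n(t)>1.004$ for all $t$ from these sample sizes on. Table 2 then settles the best bandwidth for $n\le16$.

Now let $n\ge17$. Besides $M_n(t)>1.004$, we have from (6.1) and (6.3), for every $t$,

$$M_n^*(t)\ge1.004-\frac{n+1.004}{16\alpha^2}>0.998.$$

With $x=1/n$, the value of (2.2) at $\delta_n=0$ is

$$(1+\tfrac12x)^{-1/2}+\frac3{16\nu}(1+\tfrac12x)^{-5/2}\ge1-\frac x{16}+\frac{3x^2}{64}-\frac{35x^3}{128}\ge1-\frac x{16}.$$

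Here we used Taylor minorants of degrees three and one, and $1/\nu\ge x+x^2$. Since $e_n\le\beta^{-1/2}$,

$$P_n\le n\Bigl\{\Bigl(1-\frac3{2\nu}\Bigr)^{-1/2}-1\Bigr\}+\frac18+\frac{0.226\,n}{\nu^2}.$$

Expanding in powers of $1/\nu$ shows that the right side decreases in $n$, and it is below $0.998$ at $n=17$. This completes the proof of the theorem. ∎

## 7. Concluding comments

*7.1. Scope.* Section 6.3 does not use the value of $t_n$. From $n=17$ on, neither kernel can beat the fitted normal density with any fixed bandwidth or any constant multiple of $\hat\sigma$. We have not revisited Byholt and Hjort's side results on the unbiased density estimator, pointwise error and other models.

*7.2. Origins of the tools.* The case $\lambda=-1$ of the lemma is the classical law of a studentised difference, which Byholt and Hjort also use. The case $\lambda=1/n$ is what replaces their double integral. The function $\gamma$ in (4.5) is an instance of Jacobi's generating function for the Jacobi polynomials (Szegő, 1975, Section 4.4), although the proof does not need this.

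The substitution in Section 2.1 is the usual one in Laplace's method (Olver, 1974, Ch. 3). The Poisson analysis of trapezoidal sums behind (2.3) is surveyed by Trefethen and Weideman (2014). Convolving projections by adding spherically symmetric vectors, as in Section 3.1, is also classical; see Kingman (1963).
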